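# A STABILITY VETO FOR ADAPTIVE TIKHONOV REGULARIZATION OF LINEAR PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tikhonov regularization uses one penalty for all noise levels. We ask whether this penalty can be chosen so that the minimizers depend continuously on the data and also converge faster wherever the problem is more stable. In general it cannot. Consider any non-zero bounded linear operator between Banach spaces that is not bounded below, and a concave modulus $\omega$ with $\omega(t)/t\to\infty$ as $t\to0$. We construct a set $M$ with conditional stability of modulus $\omega$, and nested subsets with Lipschitz stability. If a Tikhonov method with continuous minimizers has worst-case error $\mathcal O(\omega(\delta))$ at each point of $M$, then it misses the rate $o(\omega(\delta))$ at a point of one of the subsets. For $\omega(t)=t^\nu$, the Hölder exponents $\kappa\le\nu$ attained on $M$ and $\kappa_1\le1$ attained on the subsets obey $\kappa\kappa_1\le\nu^2$. The penalty is otherwise arbitrary. The parameter choice may be any rule that is continuous in the data and monotone in the noise level. For a quadratic misfit in a Hilbert data space it may also be the sequential discrepancy principle, and this case covers every convex penalty for which minimizers exist. In contrast, the rates $\omega(\delta)$ and $\delta$ are attained together by a continuous non-variational method. For compact operators they are also attained by the sequential discrepancy principle with a non-convex penalty.

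*2020 Mathematics Subject Classification.* 65J20, 47A52, 49J45.

*Key words and phrases.* Inverse problems, Tikhonov-type regularization, sequential discrepancy principle, conditional stability, adaptation, non-convex penalties.

## 1. Introduction

This study concerns a limitation of Tikhonov regularization that does not depend on the particular penalty. Let

$$Ax=y^\dagger \tag{1.1}$$

be an ill-posed linear equation between Banach spaces $X$ and $Y$, and let the data $y$ satisfy $\|y-y^\dagger\|\le\delta$. Regularized solutions are the minimizers of

$$J_{\alpha,y}(x)=\|Ax-y\|^p+\alpha\mathcal R(x),\qquad 1\le p<\infty. \tag{1.2}$$

Anzengruber, Hofmann and Mathé [1] analyzed the *sequential discrepancy principle (SDP)* for choosing $\alpha$. Their theory admits non-convex penalties, for which minimizers may jump, and the SDP remains feasible in the presence of such jumps. Nevertheless jumps are usually regarded as a defect, and this is one reason for preferring convex penalties. We show that they cannot always be dispensed with.

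The issue is *adaptation*. Suppose that a set $M$ obeys a conditional stability estimate

$$\|x-x'\|\le C\,\omega(\|A(x-x')\|),\qquad x,x'\in M, \tag{1.3}$$

and that some subsets of $M$ obey a better one. A method adapts if it attains the rate $\omega(\delta)$ on $M$ and the better rate on the subsets, without being told where the solution lies.

There are many positive results in this direction. Rates under conditional stability are obtained in [7], and rates for the SDP under variational inequalities in [11, 1]. A single wavelet penalty is order optimal on a scale of Besov balls [12]. Miller [16] showed, for convex penalties and Hilbert data spaces, that the discrepancy principle is nearly minimax on a scale of sets determined by the penalty. Penalties fitted to one prescribed model set are studied in [5, 18].

The negative results known to us are of a different nature. Saturation theorems [10, 13] concern a fixed quadratic penalty. The instability results in [8] concern a single reconstruction map, and they do not prevent a family of maps indexed by $\delta$ from adapting. In statistics, adaptation may have a price for all estimators [15]. For the sets considered below it has no price for general methods.

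Our main result, Theorem 1, applies to every non-zero operator that is not bounded below. It provides a set $M$ obeying (1.3), together with Lipschitz stable subsets, on which no Tikhonov method with continuous minimizers adapts. If such a method has the rate $\omega^a$ on $M$, where $0<a\le1$ and $\omega(t)^{1/a}/t\to\infty$, then it misses the rate $o(\omega^{1/a})$ on the subsets. The admitted parameter choices are the rules that are continuous in the data and monotone in $\delta$, and, for $p=2$ and a Hilbert space $Y$, the SDP. The sets are non-convex and are constructed for the purpose, but they depend only on $A$ and $\omega$. Following the usage of [4, 1], we call this result the *stability veto*.

The mechanism is as follows. A minimizer for the data $y$ remains a minimizer, for a smaller parameter, when $y$ is moved towards its image. Thus a solution produced at one noise level reappears at smaller noise levels. Our smallest set lies on a line and has narrow holes. Data near the middle of a hole belong to elements of $M$ with a large component that $A$ hardly sees. An accurate method must omit this component when $\delta$ is comparable to the width of the hole, and must supply it when $\delta$ is much smaller. A Tikhonov method can do both only by jumping over the hole.

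Section 2 contains the assumptions and three auxiliary propositions. The main result is stated and proved in Section 3. In Section 4 we specialize it to Hölder and logarithmic rates, and we examine what becomes possible when a hypothesis is dropped. The auxiliary propositions are proved in Section 5.

## 2. Assumptions and auxiliary results

The proofs of Propositions 1–3 are given in Section 5.

**Assumption 1** (basic assumptions)**.** *The spaces $X$ and $Y$ are real Banach spaces.*

**A1** *The operator $A:X\to Y$ is linear, $\|A\|=1$, and $\inf_{\|x\|=1}\|Ax\|=0$.*

**A2** *The penalty $\mathcal R:X\to[0,\infty]$ is proper, and $1\le p<\infty$.*

The normalization of $A$ only rescales $\delta$ and $\alpha$. Up to it, **A1** holds for every non-zero bounded operator with non-closed range or non-trivial null space. We fix $e\in X$ and $\eta\in Y^*$ with

$$\|Ae\|=1,\qquad \|e\|\le2,\qquad \|\eta\|=\eta(Ae)=1,$$

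and we put $\xi(x):=\eta(Ax)$. Then $\xi(e)=1$ and $|\xi(x)|\le\|Ax\|\le\|x\|$. The set of minimizers of $J_{\alpha,y}$ is denoted by $\mathcal M_{\alpha,y}$.

**Definition 1** (Tikhonov method)**.** A *Tikhonov method* assigns to $\delta>0$ and $y\in Y$ a set $S(\delta,y)$ of regularized solutions in one of two ways.

(i) A function $\alpha(\delta,y)>0$ is given, and $S(\delta,y)=\mathcal M_{\alpha(\delta,y),y}$.

(ii) (SDP, cf. [11, 1]) Numbers $\tau>1$, $\alpha_0>0$ and $0<q<1$ are given, and $\Delta:=\{q^j\alpha_0\mid j=0,1,\dots\}$. The parameter $\alpha(\delta,y)$ is the largest $\alpha\in\Delta$ for which some $z\in\mathcal M_{\alpha,y}$ satisfies $\|Az-y\|\le\tau\delta$, and $S(\delta,y)$ consists of all such $z$. If there is no such $\alpha$, then $S(\delta,y)=\emptyset$.

The *worst-case error* at $x\in X$ is

$$\operatorname{err}(x,\delta):=\sup\{\|z-x\| \mid z\in S(\delta,y),\ \|y-Ax\|\le\delta\}.$$

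It is set to $\infty$ if one of these sets $S(\delta,y)$ is empty.

**Assumption 2** (stability)**.** *One of the following conditions holds.*

**S1** *The method is of type* (i)*, and $\alpha(\delta,y)$ is continuous in $y$ and non-decreasing in $\delta$. For each $\delta$ there is a selection $z(y)\in S(\delta,y)$ such that $y\mapsto Az(y)$ is continuous on $Y$.*

**S2** *The method is the SDP, $Y$ is a Hilbert space, and $p=2$. There is a selection $z(y)\in\mathcal M_{2\alpha_0,y}$ such that $y\mapsto Az(y)$ is continuous on $Y$.*

**Remark 1.** Continuity is required only for the images $Az$. In **S2** it is required only at one fixed parameter, so the jumps caused by the grid $\Delta$ are allowed. If $\mathcal R$ is convex and minimizers exist, then the selection condition in **S2** holds, because $y\mapsto Az(y)$ is a proximal map and hence non-expansive.

The stability recorded in [1, Facts 1(b)] is weaker, since it refers to subsequences. In the setting of [1] it implies continuity at fixed $\alpha$ if the minimizers are unique and $A$ maps $\tau_X$-convergent sequences to norm convergent ones.

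In **S2** one may replace $\Delta$ by the interval $(0,\alpha_0]$, which gives Morozov's principle. The proofs below cover this case with $q:=1/2$.

The first proposition is the penalized form of a familiar fact: a nearest point remains nearest when it is approached along a segment.

**Proposition 1** (reproduction)**.** *Let $z\in\mathcal M_{\alpha,y}$ and $0<\lambda\le1$. Then*

$$z\in\mathcal M_{\lambda^{p-1}\alpha,\,y_\lambda},\qquad\text{where}\quad y_\lambda:=Az+\lambda(y-Az).$$

*If $p=1$, then also $z\in\mathcal M_{\beta,Az}$ for all $0<\beta\le\alpha$.*

Under **S2** the minimizers behave almost like those of a convex penalty. Related links between continuity and convexity are known for metric projections [2] and for proximal maps [9].

**Proposition 2.** *Let* **S2** *hold. For $0<\alpha\le\alpha_0$ and $y\in Y$ the set $A\mathcal M_{\alpha,y}$ consists of exactly one point $\Pi_\alpha y$. With $\rho(\alpha,y):=\|y-\Pi_\alpha y\|$ the following holds.*

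(a) *We have $\|\Pi_\alpha y-\Pi_\alpha y'\|^2\le2\langle\Pi_\alpha y-\Pi_\alpha y',y-y'\rangle$. The map $\Pi_\alpha$ is $2$-Lipschitz, and $\rho(\alpha,\cdot)$ is $1$-Lipschitz.*

(b) *The map $\alpha\mapsto\Pi_\alpha y$ is continuous, and $\lambda^2\rho(\alpha,y)\le\rho(\lambda\alpha,y)\le\rho(\alpha,y)$ for $0<\lambda\le1$.*

(c) *Let $\alpha\in\Delta$. If $\rho(\alpha,y)=\tau\delta$, or if $\alpha=\alpha_0$ and $\rho(\alpha,y)\le\tau\delta$, then $\mathcal M_{\alpha,y}\subseteq S(\delta,y)$.*

The next result is the core of the argument. Suppose that a stable method stays close to a segment at some noise level. Then, at much smaller noise levels, it still returns a point close to the segment for some data near its middle.

**Proposition 3** (persistence)**.** *Under Assumptions 1 and 2 there is a constant $K\ge64$ with the following property. Let $b\in X$, $h>0$ and $r\ge Kh$, and suppose that*

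(H) *$S(\delta,y)$ is non-empty and lies in the closed ball of radius $2r$ about $b+se$, whenever $|s|\le3r$ and $\|y-A(b+se)\|+2h\le\delta\le Kh$.*

*Then for each $0<\delta'\le32h/K$ there are $\delta''\in[\delta',K\delta'/32]$ and $w,z\in X$ such that*

$$\|w\|\le8r,\qquad\|z\|\le8r,\qquad|\xi(w)|\le h/2,\qquad b+z\in S(\delta'',A(b+w)). \tag{2.1}$$

## 3. The stability veto and the main result

A *modulus* is a concave increasing bijection $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)/t\to\infty$ as $t\to0$. We frequently use that $\omega(ct)\le c\,\omega(t)$ for $c\ge1$, and that $\omega^{-1}(ct)\le c\,\omega^{-1}(t)$ for $0\le c\le1$.

**Theorem 1.** *Let $A$ satisfy* **A1***, and let $\omega$ be a modulus. There are closed bounded sets $M_1\subseteq M_2\subseteq\dots\subseteq M\subset X$ and constants $L_n$ such that $M_1\subset\mathbb Re$ and*

$$\|x-x'\|\le22\,\omega(\|A(x-x')\|)\qquad\text{for }x,x'\in M, \tag{3.1}$$

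$$\|x-x'\|\le L_n\|A(x-x')\|\qquad\text{for }x,x'\in M_n. \tag{3.2}$$

*The sets are compact if $A$ is compact. Moreover, the following holds for every Tikhonov method obeying Assumptions 1 and 2, and for every $0<a\le1$ with $\omega(t)^{1/a}/t\to\infty$ as $t\to0$.*

(a) *If $\operatorname{err}(x,\delta)=\mathcal O(\omega(\delta)^a)$ as $\delta\to0$ for each $x\in M$, then there is $x^\dagger\in\bigcup_nM_n$ with*

$$\limsup_{\delta\to0}\frac{\operatorname{err}(x^\dagger,\delta)}{\omega(\delta)^{1/a}}>0. \tag{3.3}$$

(b) *If $\sup_{x\in M}\operatorname{err}(x,\delta)=\mathcal O(\omega(\delta)^a)$, then* (3.3) *holds for some $x^\dagger\in M_1$.*

The value $a=1$ is always admissible. Hence a stable method that attains the rate of (3.1) gains nothing from (3.2) at some fixed solution. In (a) the constants may depend on $x$.

We first construct the sets. The theorem will then follow from two propositions.

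**Scales.** Choose $h_1>0$ so small that $d_1:=\omega(h_1)\le1$ and $\omega(t)\ge t$ on $[0,4d_1]$. Define recursively

$$\varepsilon_k:=\omega^{-1}(h_k),\qquad d_{k+1}:=\varepsilon_k/100,\qquad h_{k+1}:=\omega^{-1}(d_{k+1}),$$

where $h_1$ is also taken small enough that $h_1\le d_1$. Then $\varepsilon_k\le h_k\le d_k=\omega(h_k)$, and

$$\sum_{j>k}2d_j\le\varepsilon_k/40. \tag{3.4}$$

By **A1** there are $f_k\in X$ with $\|f_k\|=1$ and $d_k\|Af_k\|\le\varepsilon_k/4$.

**Nets.** For $\varrho>0$ let

$$W_k(\varrho):=\{w\in X\mid\|w\|\le\varrho,\ |\xi(w)|\le h_k/2\}.$$

Go through the finitely many radii $\varrho=2^{-i}d_k\ge h_k$, $i\ge0$, in increasing order. At the radius $\varrho$ select a maximal family of points in $W_k(\varrho)$ whose images have distance at least $\omega^{-1}(\varrho)$ from each other and from the images of all points selected earlier. Let $N_k$ be the set of all selected points.

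For two distinct points of $N_k$, consider the radius at which the later one was selected. This shows that

$$\|A(w-w')\|\ge\varepsilon_k,\qquad\|w-w'\|\le2\,\omega(\|A(w-w')\|),\qquad w\ne w'\in N_k. \tag{3.5}$$

If $h_k\le\varrho\le d_k$, then one of the radii lies in $[\varrho,2\varrho)$. By maximality, for each $w\in W_k(\varrho)$ there is therefore

$$w'\in N_k\quad\text{with}\quad\|w'\|\le2\varrho,\quad\|A(w-w')\|\le\omega^{-1}(2\varrho). \tag{3.6}$$

**Digits.** The *regular* and *singular digits* of level $k$ are the elements of

$$\Gamma_k:=\{jh_ke\mid j\text{ an odd integer},\ |j|h_k\le d_k\}\qquad\text{and}\qquad\Sigma_k:=d_kf_k+N_k,$$

respectively. Each has norm at most $2d_k$. We put

$$M:=\Big\{\sum_{k\ge1}u_k\ \Big|\ u_k\in\Gamma_k\cup\Sigma_k\Big\},$$

and we let $M_n$ consist of the sums with $u_k\in\Gamma_k$ for all $k\ge n$. A *node of level $k$* is a string $\mathbf u=(u_1,\dots,u_{k-1})$ of digits. We write $M[\mathbf u]$ for the set of sums whose digit sequence begins with $\mathbf u$.

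**Proposition 4.** *The sets $M_n$ and $M$ are closed and bounded, they are compact if $A$ is compact, and they obey* (3.1) *and* (3.2).

*Proof.* Let $u\ne u'$ be digits of level $k$, and put $t:=\|A(u-u')\|\le4d_k$. We claim that

$$t\ge\varepsilon_k/4\qquad\text{and}\qquad\|u-u'\|\le16\,\omega(t). \tag{3.7}$$

For two singular digits this follows from (3.5). For two regular digits we have $t\ge2h_k$ and $\|u-u'\|\le2t\le2\omega(t)$. In the mixed case

$$t\ge|\xi(u-u')|\ge h_k-h_k/2-\varepsilon_k/4\ge h_k/4,$$

and hence $\|u-u'\|\le4\omega(h_k)\le16\,\omega(t)$.

Now let the digit sequences of $x,x'\in M$ first differ at level $k$, in the digits $u,u'$. By (3.4) and (3.7), the later digits contribute to $x-x'$ a vector of norm at most $\varepsilon_k/20\le t/5$. Therefore

$$\|A(x-x')\|\ge\tfrac45t\ge\varepsilon_k/5,\qquad\|x-x'\|\le17\,\omega(t), \tag{3.8}$$

and (3.1) follows.

Let $x,x'\in M_n$. If $k\ge n$, then $x-x'\in\mathbb Re$, so that $\|x-x'\|\le2\|A(x-x')\|$. If $k<n$, then $\|A(x-x')\|\ge\varepsilon_{n-1}/5$. Since $M$ is bounded, this gives (3.2).

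By (3.8), each digit is eventually constant along a Cauchy sequence in $M$. Together with (3.4) this shows that all the sets are closed. If $A$ is compact, then (3.5) forces every $N_k$ to be finite, and $M$ is totally bounded. □

**Proposition 5.** *Let Assumptions 1 and 2 hold, and let $K$ be the constant from Proposition 3. Let $\mathbf u$ be a node of level $k$, and let $Kh_k\le r\le d_k/K$. Then at least one of the following statements is true.*

(I) *There are $u\in\Gamma_k$ and $0<\delta\le Kh_k$ such that $\operatorname{err}(x,\delta)\ge r$ for all $x\in M[\mathbf u,u]$.*

(II) *There are $u\in\Sigma_k$ and $\delta>0$ with $\omega(\delta)\le Kr$ such that $\operatorname{err}(x,\delta)\ge d_k/2$ for all $x\in M[\mathbf u,u]$.*

*Proof.* We omit the index $k$ and denote by $b$ the sum of the digits in $\mathbf u$. By (3.4),

$$\|x-(b+u)\|\le\varepsilon/40\qquad\text{for }x\in M[\mathbf u,u]. \tag{3.9}$$

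Suppose that (I) fails. We first verify (H). Let $s$, $y$ and $\delta$ be as in (H). Since $3r+h\le d$, there is a regular digit $u=s'e$ with $|s-s'|\le h$. As (I) fails, some $x\in M[\mathbf u,u]$ has $\operatorname{err}(x,\delta)<r$. Moreover,

$$\|y-Ax\|\le\|y-A(b+se)\|+h+\varepsilon/40\le\delta.$$

Hence $S(\delta,y)$ is non-empty, and its elements have distance at most $r+\varepsilon/40+2h\le2r$ from $b+se$.

Now put $\delta':=2\,\omega^{-1}(16r)$. From $16r\le16d/K$ and $\omega^{-1}(d)=h$ we obtain $\delta'\le32h/K$. Proposition 3 thus provides $\delta''$, $w$ and $z$ with (2.1), and

$$\omega(\delta'')\le\omega\Big(\frac K{16}\,\omega^{-1}(16r)\Big)\le Kr.$$

We have $w\in W(8r)$. Let $w'\in N$ be given by (3.6) with $\varrho=8r$, and put $u:=df+w'\in\Sigma$. Notice that $\varepsilon=\omega^{-1}(h)\le\omega^{-1}(16r)$. For $x\in M[\mathbf u,u]$ it follows from (3.9) that

$$\|Ax-A(b+w)\|\le\omega^{-1}(16r)+\varepsilon/4+\varepsilon/40\le\delta'\le\delta''.$$

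So $A(b+w)$ are admissible data for $x$ at the noise level $\delta''$. Consequently,

$$\operatorname{err}(x,\delta'')\ge\|x-(b+z)\|\ge d-16r-8r-\varepsilon/40\ge d-25r\ge d/2,$$

which is (II). □

*Proof of Theorem 1.* In view of Proposition 4 it remains to prove (a) and (b). For integers $n\ge K$ put

$$r_{k,n}:=d_k^{1/a}/n.$$

Then $r_{k,n}\le d_k/K$. Since $d_k^{1/a}/h_k\to\infty$, there is $k(n)$ such that $r_{k,n}\ge Kh_k$ for all $k\ge k(n)$. We call a node of level $k\ge k(n)$ *$n$-critical* if (II) holds with $r=r_{k,n}$. For the digit $u$ and the noise level $\delta$ in (II) we then have

$$\operatorname{err}(x,\delta)\ge\tfrac12(n/K)^a\,\omega(\delta)^a\quad\text{for all }x\in M[\mathbf u,u],\qquad\omega(\delta)\le K/n. \tag{3.10}$$

Suppose that, for some $n$, a node $\mathbf u$ of level $m\ge k(n)$ has no $n$-critical extension. Here a node counts as an extension of itself. Then (I) holds for every extension of $\mathbf u$. Appending successively the regular digits provided by (I), we obtain $x^\dagger\in M[\mathbf u]\cap M_m$ and noise levels $\delta_k\le Kh_k$ with

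$$\operatorname{err}(x^\dagger,\delta_k)\ge\frac{d_k^{1/a}}n\ge\frac{\omega(\delta_k)^{1/a}}{nK^{1/a}},\qquad k\ge m.$$

Thus $x^\dagger$ satisfies (3.3).

To prove (a), assume that no such pair of $n$ and $\mathbf u$ exists. For each integer $n\ge K$ in turn, extend the current node to a level of at least $k(n)$, extend it further to an $n$-critical node, and append the digit from (II). The resulting $x\in M$ satisfies (3.10) for every $n$, at noise levels that tend to zero. This contradicts the hypothesis of (a).

Under the hypothesis of (b), the estimate (3.10) shows that no node is $n$-critical when $n$ is large. We may then start from a node $\mathbf u$ of level $k(n)$ with regular digits only, and we obtain $x^\dagger\in M_1$. □

## 4. Impact on rates and the role of the hypotheses

Throughout this section $M$ and $M_n$ are the sets from Theorem 1, unless stated otherwise.

**Corollary 1** (Hölder rates)**.** *Let $\omega(t)=t^\nu$ with $0<\nu<1$, and let Assumptions 1 and 2 hold. Suppose that the error is $\mathcal O(\delta^\kappa)$ at each point of $M$ and $\mathcal O(\delta^{\kappa_1})$ at each point of $\bigcup_nM_n$, where $0<\kappa\le\nu$ and $0<\kappa_1\le1$. Then*

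$$\kappa\,\kappa_1\le\nu^2,\qquad\text{and hence}\qquad\min\{\kappa/\nu,\ \kappa_1\}\le\sqrt\nu.$$

*Proof.* For $\kappa\le\nu^2$ there is nothing to show. Otherwise $a:=\kappa/\nu$ is admissible in Theorem 1, and (3.3) gives $\kappa_1\le\nu^2/\kappa$. □

The stability estimates correspond to $\kappa=\nu$ and $\kappa_1=1$. As $\nu$ may be arbitrarily small, stable Tikhonov methods do not retain any fixed fraction of both exponents.

**Corollary 2** (logarithmic rates)**.** *Let $\omega(t)=|\log t|^{-\mu}$ for small $t$, where $\mu>0$, and let Assumptions 1 and 2 hold. If the error is $\mathcal O(|\log\delta|^{-\mu'})$ at each point of $M$ for some $0<\mu'\le\mu$, then it is not $o(|\log\delta|^{-\mu^2/\mu'})$ at some point of $\bigcup_nM_n$.*

This is Theorem 1 with $a=\mu'/\mu$. In particular, any such rate on $M$ excludes every Hölder rate at some point of a Lipschitz stable set.

The veto involves three properties of a method: it is of Tikhonov type, it is stable, and it adapts. The following elementary constructions drop one property at a time. We begin with the variational structure.

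**Proposition 6.** *There are continuous maps $T_\delta:Y\to X$ such that $\|y-Ax\|\le\delta$ implies $\|T_\delta y-x\|\le88\,\omega(\delta)$ for $x\in M$, and $\|T_\delta y-x\|\le4L_n\delta$ for $x\in M_n$.*

*Proof.* Take a locally finite continuous partition of unity $(\varphi_i)$ on $Y$ such that $\varphi_i$ vanishes outside a ball of radius $\delta$ with center $y_i$. Choose $x_i$ with $\|Ax_i-y_i\|\le2\delta$ from the first set $M_n$ that contains such a point. If no $M_n$ does, choose it from $M$, and if this is impossible too, put $x_i:=0$. Let $T_\delta y:=\sum_i\varphi_i(y)x_i$.

Suppose that $x\in M$, $\|y-Ax\|\le\delta$ and $\varphi_i(y)>0$. Then $\|Ax-y_i\|\le2\delta$. Hence $x_i\in M$, and $x_i\in M_n$ if $x\in M_n$. Since $\|A(x_i-x)\|\le4\delta$, the bounds follow from (3.1) and (3.2). □

Next we drop stability.

**Proposition 7.** *Let $A$ be compact and $1\le p<\infty$. Put $\mathcal R:=1-1/n$ on $M_n\setminus M_{n-1}$, where $M_0:=\emptyset$. Put $\mathcal R:=1$ on the rest of $M$, and $\mathcal R:=\infty$ outside $M$. Then the SDP has error $\mathcal O(\omega(\delta))$ uniformly on $M$, and $\mathcal O(\delta)$ at each point of $\bigcup_nM_n$.*

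*Proof.* The sublevel sets of $\mathcal R$ are compact, so minimizers exist. Let $x\in M$ and $\|y-Ax\|\le\delta$. Every $z\in\mathcal M_{\alpha,y}$ lies in $M$ and obeys

$$\|Az-y\|^p+\alpha\mathcal R(z)\le\delta^p+\alpha\mathcal R(x). \tag{4.1}$$

Hence the SDP stops, and (3.1) bounds the error by $22(\tau+1)\omega(\delta)$.

Let $x\in M_n\setminus M_{n-1}$. Then $g:=\operatorname{dist}(Ax,AM_{n-1})$ is positive, with $g=\infty$ for $n=1$. Fix $\beta\in\Delta$ with $\beta<(g/3)^p$, and let $\delta\le g/3$. By (4.1) no element of $\mathcal M_{\beta,y}$ lies in $M_{n-1}$. These minimizers therefore satisfy $\mathcal R(z)\ge\mathcal R(x)$, and so $\|Az-y\|\le\delta$. It follows that $\alpha(\delta,y)\ge\beta$.

For $z\in S(\delta,y)$ we now get $\mathcal R(z)\le\mathcal R(x)+\delta^p/\beta$. Thus $z\in M_n$ for small $\delta$, and (3.2) applies. □

On $\bigcup_nM_n$ the parameter in this proof stays away from zero. This is exact penalization [6], the situation that the veto of [1] sets aside. By Theorem 1, the penalty of Proposition 7 violates **S2**, and so does every other penalty that attains these rates with the SDP for $p=2$ and a Hilbert space $Y$.

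Finally we drop adaptation. On $M_1$ alone, the indicator function of $\mathbb Re$ is a convex penalty with the rate $\mathcal O(\delta)$. For $M$ alone we use a supremum of convex minorants, a standard device in convex extension problems (cf. [3]).

**Proposition 8.** *Let $X$ be reflexive, $Y$ a Hilbert space, and $p=2$. There is a convex penalty for which* **S2** *holds and the SDP has error $\mathcal O(\omega(\sqrt\delta))$ uniformly on $M$.*

*Proof.* Put $\psi(s):=\omega^{-1}(s/22)^2$, $B:=\sup_{x\in M}\|Ax\|$, and

$$\mathcal R(z):=\sup_{x\in M}\big\{2\langle Ax,Az\rangle-\|Ax\|^2+\psi(\|z-x\|)\big\}.$$

The function $\psi$ is convex and increasing, and it grows at least quadratically. Hence $\mathcal R$ is finite, convex, lower semicontinuous and coercive, and it becomes non-negative after adding a constant. Minimizers exist, and **S2** holds by Remark 1.

By (3.1) we have $\mathcal R(x)=\|Ax\|^2$ on $M$. This gives the variational inequality

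$$\psi(\|z-x\|)\le\mathcal R(z)-\mathcal R(x)+2B\|A(z-x)\|,\qquad x\in M,\ z\in X. \tag{4.2}$$

We conclude as in [11]. By (4.1) and (4.2), the residual $\rho$ of a minimizer obeys $\rho^2\le\delta^2+2B\alpha(\rho+\delta)$, that is, $\rho\le\delta+2B\alpha$. The SDP therefore stops at some $\alpha\ge\min\{\alpha_0,\,q(\tau-1)\delta/(2B)\}$. Using (4.1) and (4.2) once more, we find

$$\psi(\|z-x\|)\le\delta^2/\alpha+2B(\tau+1)\delta=\mathcal O(\delta),$$

which is the assertion. □

In the setting of Proposition 8 the hypothesis of Corollary 1 can thus be met with $\kappa=\nu/2$. Every stable method that does so has $\kappa_1\le2\nu$. For logarithmic $\omega$ we have $\omega(\sqrt\delta)=\mathcal O(\omega(\delta))$, so Corollary 2 is sharp for $\mu'=\mu$.

**Remark 2.** The non-convexity of the sets cannot be avoided in part (b) of Theorem 1. Suppose that $M_1\subseteq M$ were compact convex sets with (3.1) and (3.2), and let $p=2$. The penalty $\mathcal R(z)=\operatorname{dist}(Az,AM_1)$ on $M$, extended by $\infty$, is then convex, and with the SDP it has the rate $\omega(\delta)$ on $M$.

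For $x\in M_1$, a minimizer $z$ at $\alpha_0$ has residual $\rho\le\delta$ and penalty $t\le2\delta$. Comparison with a point of $M_1$ whose image is nearest to $Az$ gives

$$\rho^2+\alpha_0t\le(\rho+t)^2\le\rho^2+4\delta t.$$

Hence $z\in M_1$ if $4\delta<\alpha_0$, and the error is $\mathcal O(\delta)$.

## 5. Proofs of the auxiliary propositions 1–3

*Proof of Proposition 1.* Put $\rho:=\|Az-y\|$, and let $\mathcal R(x)<\infty$. The triangle inequality gives

$$\|Ax-y\|\le\lambda\,\frac{\|Ax-y_\lambda\|}\lambda+(1-\lambda)\rho.$$

By the minimality of $z$ and the convexity of $t\mapsto t^p$,

$$\rho^p+\alpha\mathcal R(z)\le\lambda^{1-p}\|Ax-y_\lambda\|^p+(1-\lambda)\rho^p+\alpha\mathcal R(x).$$

We subtract $(1-\lambda)\rho^p$ and multiply by $\lambda^{p-1}$. Since $\|Az-y_\lambda\|=\lambda\rho$, this is the first assertion.

For $p=1$ minimality gives

$$\alpha(\mathcal R(z)-\mathcal R(x))\le\|Ax-y\|-\rho\le\|Ax-Az\|.$$

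The outer inequality remains true when $\alpha$ is replaced by $\beta\in(0,\alpha]$. □

*Proof of Proposition 2.* For $z,z'$ with finite penalty and any $\alpha>0$ we have

$$J_{\alpha,y}(z')-J_{\alpha,y}(z)+J_{\alpha,y'}(z)-J_{\alpha,y'}(z')=2\langle Az-Az',y-y'\rangle. \tag{5.1}$$

Let $P(y):=Az(y)$ be the continuous map from **S2**. By (5.1) it is monotone. Minty's theorem [17] states that $I+\gamma P$ is onto for every $\gamma>0$ whenever $P$ is a continuous monotone self-map of a Hilbert space.

Given $\alpha\le\alpha_0$ and $y$, put $\lambda:=\alpha/(2\alpha_0)\le1/2$. By Minty's theorem there is $y_*$ with $y=\lambda y_*+(1-\lambda)P(y_*)$. With $z:=z(y_*)$ we have, for all $x$,

$$J_{\alpha,y}(x)=\lambda J_{2\alpha_0,y_*}(x)+(1-\lambda)\|Ax-Az\|^2-\lambda(1-\lambda)\|y_*-Az\|^2.$$

Consequently,

$$J_{\alpha,y}(x)\ge J_{\alpha,y}(z)+\tfrac12\|Ax-Az\|^2. \tag{5.2}$$

So $z\in\mathcal M_{\alpha,y}$, and all minimizers have the same image.

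(a) Inserting (5.2) twice into (5.1) gives the stated inequality. It implies that $\Pi_\alpha$ is $2$-Lipschitz. Expanding the square shows that $I-\Pi_\alpha$ is $1$-Lipschitz, and hence so is $\rho(\alpha,\cdot)$.

(b) The monotonicity of $\rho$ in $\alpha$ follows by adding the two minimality inequalities (cf. [1, Lemma 3]). Let $y_\lambda=\Pi_\alpha y+\lambda(y-\Pi_\alpha y)$. Proposition 1 gives $\Pi_{\lambda\alpha}y_\lambda=\Pi_\alpha y$, and we have $\|y-y_\lambda\|=(1-\lambda)\rho(\alpha,y)$. By (a),

$$\|\Pi_{\lambda\alpha}y-\Pi_\alpha y\|\le2(1-\lambda)\rho(\alpha,y),\qquad\rho(\lambda\alpha,y)\ge(2\lambda-1)\rho(\alpha,y).$$

The first bound proves continuity. We apply the second one $n$ times with $\lambda^{1/n}$ in place of $\lambda$, and we use that $(2\lambda^{1/n}-1)^n\to\lambda^2$.

(c) The case $\alpha=\alpha_0$ is clear. Let $\rho(\alpha,y)=\tau\delta$. Then $\beta:=\alpha(\delta,y)\ge\alpha$, and $\rho(\beta,y)=\tau\delta$ by (b). Any $z\in\mathcal M_{\alpha,y}$ and $x\in\mathcal M_{\beta,y}$ thus have the same residual. The minimality of $z$ gives $\mathcal R(z)\le\mathcal R(x)$, and so $z\in\mathcal M_{\beta,y}=S(\delta,y)$. □

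*Proof of Proposition 3.* Translating the penalty by $b$ and the data by $Ab$, we may assume that $b=0$. We write $v:=Ae$.

**The case S1.** We take $K=64$, so that $\delta'\le h/2$. For $|s|\le3r$ let $z_s\in S(2h,sv)$ be the selection from **S1**. By (H) we have $\|z_s-se\|\le2r$. For $0\le t\le1$ put

$$(\lambda(t),\theta(t)):=\begin{cases}(t,\ t^{p-1})&\text{if }p>1,\\ (\max\{2t-1,0\},\ \min\{2t,1\})&\text{if }p=1,\end{cases}$$

and

$$w(s,t):=(1-\lambda(t))z_s+\lambda(t)se.$$

Then $\|w(s,t)-se\|\le2r$. Both $z_s$ and $w(s,t)$ therefore have norm at most $8r$. By Proposition 1,

$$z_s\in\mathcal M_{\theta(t)\alpha(2h,sv),\,Aw(s,t)}\qquad\text{for }t>0. \tag{5.3}$$

The map $(s,t)\mapsto Aw(s,t)$ is continuous on the rectangle $[-3r,3r]\times[0,1]$. Hence so are

$$\Phi_1(s,t):=\xi(w(s,t)),\qquad\Phi_2(s,t):=\theta(t)\,\alpha(2h,sv)-\alpha(\delta',Aw(s,t)).$$

Since $|\Phi_1(s,t)-s|\le2r$, we have $\Phi_1(-3r,t)<0<\Phi_1(3r,t)$. From $\theta(0)=0$ we get $\Phi_2(s,0)<0$. Finally, $w(s,1)=se$, and the monotonicity of the rule gives $\Phi_2(s,1)\ge0$.

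By the Poincaré–Miranda theorem [14], two continuous functions on a rectangle with these signs on opposite sides have a common zero $(s,t)$. At this zero $t>0$ and $\xi(w(s,t))=0$, and (5.3) says that $z_s\in S(\delta',Aw(s,t))$. This is (2.1) with $\delta''=\delta'$.

**The case S2.** Here $\xi(x)=\langle Ax,v\rangle$. We put

$$c:=4\tau/q^2,\qquad\ell:=c^3h,\qquad K:=3c^3.$$

Then $\ell\le r$ and $K\ge64\tau/q$.

*Step 1.* We show that there are $\alpha\in\Delta$, $w_0\in X$ and $z\in\mathcal M_{\alpha,Aw_0}$ such that, with $\rho:=\|Aw_0-Az\|$,

$$\xi(z)=0,\qquad\|z\|\le4r,\qquad\|w_0\|\le4r,\qquad\text{and}\quad(\rho\ge2\tau h\ \text{ or }\ \alpha=\alpha_0). \tag{5.4}$$

By (H), the SDP stops for the data $0$ and the noise level $ch/\tau$, say at $\alpha_1$. Then $\rho(\alpha_1,0)\le ch$. If $\alpha_1<\alpha_0$, then some parameter in $\Delta\cap(\alpha_1,\alpha_1/q]$ has a residual greater than $ch$. In that case Proposition 2(b) yields

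$$\rho(\alpha_1,0)\ge q^2ch=4\tau h. \tag{5.5}$$

Consider the continuous function $s\mapsto\langle\Pi_{\alpha_1}(sv),v\rangle$ on $[-\ell,\ell]$.

Suppose first that it has a zero $s$. Take $\alpha:=\alpha_1$, $w_0:=se$ and $z\in\mathcal M_{\alpha,sv}$. Then $\xi(z)=0$, and therefore $\rho\ge|s|$. By Proposition 2(a),

$$\rho(\alpha_1,0)-|s|\le\rho\le ch+\ell\le2\ell.$$

If $\alpha<\alpha_0$, then adding the two lower bounds for $\rho$ and using (5.5) gives $\rho\ge2\tau h$. In either case, Proposition 2(c) shows that $z\in S(\delta,sv)$ for $\delta:=\max\{\rho/\tau,2h\}\le Kh$. By (H) we get $\|z\|\le2r+2\ell\le4r$, and (5.4) holds.

Suppose now that the function has no zero. The hypothesis and the conclusion are unchanged when $(e,\xi)$ is replaced by $(-e,-\xi)$. We may therefore assume that $\langle\Pi_{\alpha_1}(\ell v),v\rangle<0$.

By (H), the SDP stops for the data $\ell v$ and the noise level $2h$. For all small $\beta$ we thus have $\rho(\beta,\ell v)\le2\tau h<\ell$, and so $\langle\Pi_\beta(\ell v),v\rangle>0$. By Proposition 2(b) there are $\beta\in(0,\alpha_1)$ and $z\in\mathcal M_{\beta,\ell v}$ with $\xi(z)=0$.

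We have $\|\Pi_\beta0\|\le\rho(\alpha_1,0)\le ch$. Proposition 2(a) then gives

$$\|Az-\Pi_\beta0\|^2\le2\ell\,\langle Az-\Pi_\beta0,v\rangle\le2\ell ch=2c^4h^2.$$

As $c\ge4$, it follows that

$$\|Az\|\le2c^2h=2\ell/c\le q\ell/(2\tau). \tag{5.6}$$

Choose $\lambda\in[q,1]$ with $\alpha:=\lambda\beta\in\Delta$, and put $w_0:=(1-\lambda)z+\lambda\ell e$. By Proposition 1 we have $z\in\mathcal M_{\alpha,Aw_0}$. Since $Az\perp v$, the residual $\rho=\lambda\|\ell v-Az\|$ lies in $[q\ell,2\ell]$. In particular $\rho\ge2\tau h$.

Let $\delta:=\rho/\tau\le Kh$. Proposition 2(c) shows that $z\in S(\delta,Aw_0)$. By (5.6) and $2h\le q\ell/(2\tau)$,

$$\|Aw_0-\lambda\ell v\|+2h\le q\ell/\tau\le\delta.$$

Hence (H) applies with $s=\lambda\ell$, and it gives $\|z\|\le2r+2\ell\le4r$. Then also $\|w_0\|\le4r$, and (5.4) holds again.

*Step 2.* From $\delta'\le32h/K$ and $K\ge64\tau/q$ we obtain $\tau\delta'/q\le h/2$.

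If $\rho\le\tau\delta'$, then $\alpha=\alpha_0$ by (5.4). In this case we put $w:=w_0$ and $\delta'':=\delta'$.

Otherwise choose $\lambda=q^j$ with $j\ge0$ such that $\tau\delta'\le\lambda\rho\le\tau\delta'/q$, and put

$$w:=(1-\lambda)z+\lambda w_0,\qquad\delta'':=\lambda\rho/\tau.$$

Then $\lambda\alpha\in\Delta$, and Proposition 1 shows that $z\in\mathcal M_{\lambda\alpha,Aw}$, with residual $\tau\delta''$.

In both cases Proposition 2(c) gives $z\in S(\delta'',Aw)$. Moreover, $\delta'\le\delta''\le\delta'/q\le K\delta'/32$ and $\|w\|\le4r$. Since $\xi(z)=0$,

$$|\xi(w)|=|\xi(w-z)|\le\|Aw-Az\|\le\tau\delta''\le h/2.$$

This is (2.1). □

## Conclusion

For every non-zero linear operator that is not bounded below, we have constructed nested conditionally stable sets on which no Tikhonov method obeying Assumption 2 adapts, whatever its penalty. The loss in the Hölder exponent is not bounded by any fixed factor. Continuous non-variational methods suffer no such loss. For compact operators the sequential discrepancy principle avoids it as well, provided that the minimizers are allowed to jump. The tolerance of this principle for jumps, which motivated its analysis in [1], is thus needed in some cases to attain the rates that conditional stability permits.

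We have shown that the exponent $1/a$ in Theorem 1 is sharp only for $a=1$ and logarithmic moduli, in the setting of Proposition 8. Non-linear operators, and discontinuous parameter choices other than the discrepancy principle in **S2**, are not covered by our result.
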